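# Transformers versus Lloyd's Algorithm: A Short Proof of Exact Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can execute learning algorithms in their forward pass. The main theorem of He, Chen, Cao, Fan and Liu (2025) states that a Softmax Transformer with $\tau(3+3k)$ layers approximates $\tau$ iterations of Lloyd's algorithm with $k$ clusters. Their proof relies on a universal approximation theory for the Softmax function. We give an elementary proof with the same architecture, input format, depth and form of norm bound. It uses one head per layer and returns the labels exactly, even when there are ties. The norm it needs depends on the input only through the $2\tau(k+1)$-th root of a condition number, which is always finite. The original statement displays no such dependence, but we show that some dependence is necessary, even for weights chosen after seeing the data.

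## 1. Introduction

The Transformer (Vaswani et al., 2017) underlies most large language models, and one way to study its power is to ask which algorithms it can run. He et al. (2025) asked this for Lloyd's algorithm (Lloyd, 1982), the hard-assignment form of EM for Gaussian mixtures. Their Theorem 3.1 bounds the distance between the output of a Softmax Transformer and Lloyd's labels.

The difficult step is to assign a point to its nearest centroid, because attention computes inner products rather than distances. He et al. approximate distances by sums of many heads. This takes an integral representation of smooth functions, random sampling, a covering argument, and control of the errors through all later layers.

Three observations make this machinery unnecessary.

1. *Comparing distances takes one inner product.* We have $\langle m,2x-m\rangle=\|x\|_2^2-\|x-m\|_2^2$, and the Softmax cancels the common term $\|x\|_2^2$. A point can therefore attend to the current members of its nearest cluster and copy their label.
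2. *Labels can be rounded.* A ReLU layer restores exact one-hot vectors, so no error passes to the next iteration.
3. *Depth lowers the temperature.* Scaling the input by $\lambda$ scales every attention score by $\lambda^2$. Sharp attention therefore does not require large weights.

**Contributions.**

1. We prove the approximation theorem of He et al. with zero error, by a self-contained argument of about one page (Theorem 3.1 and Corollary 3.2).
2. The same network gives their Theorem 3.2 without its un-normalized attention layers, which they expected to be removable.
3. We make the dependence on the input explicit. Read with absolute constants over all inputs, the original bound is false (Proposition 3.3). It holds for every input if its constant $C$ may depend mildly on that input. It holds with $C=2$ for all sufficiently large numbers of heads.

### 1.1 Related Works

**Transformers as clustering algorithms.** Computing a centroid by attending to the members of its cluster is an idea of He et al. (2025), and we keep it. The closest later work is Clarkson et al. (2025), who realize a Lloyd iteration exactly with four attention modules in an encoder-decoder model. They already use one-hot labels as attention values. Their theorems take the zero-temperature limit, and use either distance-based scores or a rectified quadratic activation that supplies squared norms. Park et al. (2026) reduce the embedding dimension of that construction, also at zero temperature.

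Those constructions build an exact maximum and a squared norm into the architecture. In the model of He et al., obtaining these two operations is the main difficulty. We resolve it with two kinds of ordinary Softmax heads and never compute a norm as a feature. Chen et al. (2025) approximate soft EM with a constant number of heads, but their target is the mixture parameters rather than Lloyd's labels.

**Soft and hard attention.** Sharpening a Softmax and rounding its output, breaking ties by a small bias, and gating a vector by a bit are standard devices; see Yang et al. (2024; 2025). Our rescaling lemma is an exact form of the link between scale and saturated attention studied by Merrill et al. (2021). Felix Arredondo et al. (2026) compare soft and hard $k$-means updates under a positive margin. The Lipschitz estimate in our lower bound is of the kind used by Bai et al. (2023).

**Notations.** We write $[n]=\{1,\dots,n\}$, $e_a$ for a standard basis vector, and $\mathbf 1$ for an all-ones vector. The norm $\|\cdot\|_2$ is Euclidean for vectors and the operator norm for matrices. The ReLU $\sigma(t)=\max\{t,0\}$ acts entrywise, and logarithms are natural. In our results, $O(\cdot)$ and $\lesssim$ hide absolute constants. We assume $2\le k<d\le N$, which covers the regime $k<d=o(N)$ of He et al. apart from the trivial case $k=1$.

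**Organizations.** Section 2 fixes the model, Section 3 states the results and the proof ideas, and Section 4 discusses their scope. Complete proofs are in the appendices.

## 2. Connecting Transformers with Lloyd's Algorithm

We recall the architecture in Section 2.1, and the algorithm and input format in Section 2.2. All three are those of He et al. (2025).

### 2.1 The Transformer Architecture

**Definition 2.1 (Attention and FC Layers).** Let $H\in\mathbb R^{D\times N}$ have columns, or tokens, $h_1,\dots,h_N$. An attention layer with $M$ heads and matrices $Q_m,K_m,V_m\in\mathbb R^{D\times D}$ acts by

$$
h_j\mapsto h_j+\sum_{m=1}^M\sum_{i=1}^N\frac{\exp\langle Q_mh_i,K_mh_j\rangle}{\sum_{i'=1}^N\exp\langle Q_mh_{i'},K_mh_j\rangle}\,V_mh_i .
$$

We call $\langle Q_mh_i,K_mh_j\rangle$ the *score* and $V_mh_i$ the *value*. A fully connected (FC) layer acts by $h_j\mapsto h_j+W_2\sigma(W_1h_j)$.

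**Definition 2.2 (Transformer).** A Transformer with $L$ layers is a map $TF_\theta(H)=\tilde W_0\,G(H)\,\tilde W_1$. Here $G$ is a composition of $L$ layers, each consisting of attention followed by an FC layer. Its *norm* is the maximum over the layers of

$$
\max_m\{\|Q_m\|_2,\|K_m\|_2\}+\sum_m\|V_m\|_2+\|W_1\|_2+\|W_2\|_2+\|\tilde W_0\|_2+\|\tilde W_1\|_2 .
$$

### 2.2 The Algorithm and Its Input

Take data $X_1,\dots,X_N\in\mathbb R^d$ and initial centroids $\mu_1^{(0)},\dots,\mu_k^{(0)}$. Let $z_j^{(0)}$ be the index of the initial centroid nearest to $X_j$. For $\ell\in[\tau]$, Lloyd's algorithm computes

$$
\mu_a^{(\ell)}=\operatorname{mean}\{X_i:z_i^{(\ell-1)}=a\},\qquad z_j^{(\ell)}=\arg\min_a\|X_j-\mu_a^{(\ell)}\|_2 .
$$

Following He et al., we call these the *Expectation Step* and the *Maximization Step*. They leave ties and empty clusters unspecified. We give ties to the smallest index and discard empty clusters. The target is the label matrix $P^{(\tau)}\in\mathbb R^{k\times N}$ with columns $e_{z_j^{(\tau)}}$.

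The input $H$ has tokens

$$
h_j=\big(X_j,\ \mu_j^{(0)},\ p_j,\ q_j,\ 1,\ \mathbf 0\big),\qquad p_j=e_{z_j^{(0)}}\in\mathbb R^k. \tag{1}
$$

Here $\mu_j^{(0)}=0$ for $j>k$, and $q_j\in\mathbb R^d$ equals $e_j$ for $j\le d$ and $0$ otherwise. We use $2kd$ trailing zeros, so that $D=O(kd)$ as He et al. require. The initial centroids are arbitrary, so their spectral initialization is included.

**Definition 2.3 (Condition Number).** Let $\kappa(H)$ be the smallest $\kappa\ge1$ such that all $\|X_j\|_2\le\kappa$ and every *excess*

$$
\|X_j-\mu_a^{(\ell)}\|_2^2-\min_{a'}\|X_j-\mu_{a'}^{(\ell)}\|_2^2,\qquad j\in[N],\ \ell\in[\tau],
$$

is either zero or at least $1/\kappa$. The indices $a,a'$ range over the clusters not discarded.

There are finitely many excesses, so $\kappa(H)$ is finite for every input, including inputs with ties.

## 3. Theoretical Results

Section 3.1 gives the upper bound, Section 3.2 shows that it must depend on the input, and Section 3.3 outlines the construction.

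### 3.1 The Approximation Bound

Theorem 3.1 of He et al. asserts that some Transformer with $\tau(3+3k)$ layers, $M$ heads and norm $\lesssim C^d(\log N+M)$ satisfies

$$
\|TF_\theta(H)-P^{(\tau)}\|_2\lesssim\tau C^d\Big(\sqrt k\,\sup_{a,\ell}\|\mu_a^{(\ell)}\|_2\sqrt{\tfrac{\log M}{M}}+\tfrac1N\Big). \tag{2}
$$

We make the left side vanish.

**Theorem 3.1 (Exact Simulation).** *Let $B\ge2+\log N$. There is a Transformer with $\tau(3+3k)$ layers, one head per layer, FC width $O(kd)$ and norm $O(B+kd)$ such that*

$$
TF_\theta(H)=P^{(\tau)}\qquad\text{for every input with }\kappa(H)\le B^{2\tau(k+1)} .
$$

*Its weights depend only on $d,k,N,\tau$ and $B$.*

Choosing $B=C^d(\log N+M)$ gives the statement in its original form.

**Corollary 3.2.** *For every $M\ge1$ and $C\ge2$ there is a Transformer, independent of the data, with $\tau(3+3k)$ layers, $M$ heads and norm $\lesssim C^d(\log N+M)$, for which (2) holds with left side zero in each of the following cases.*

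1. *The input and $M$ are arbitrary, and $C\ge\kappa(H)^{1/(2\tau(k+1)d)}$.*
2. *The input is arbitrary, $C=2$, and $M\ge\kappa(H)^{1/(2\tau(k+1))}$.*
3. *$M$ is arbitrary, $C=2$, $\tau\ge\log N$, and all data coordinates lie in $2^{-b}\mathbb Z\cap[-2^b,2^b]$ for an integer $0\le b\le\tau kd$.*

*The same conclusions hold with $\tau(7+3k)$ layers and norm $\lesssim C^dM\log N$, the budget of Theorem 3.2 of He et al., using Softmax attention only.*

**Remark 1.** Case 1 restricts neither the input nor the number of heads. Case 2 gives (2) with an absolute constant as $M\to\infty$. Thus, for any fixed mixture distribution and initializer, the output is exact with probability tending to one. Case 3 is uniform over fixed-point data. It includes the $\lceil4\log N\rceil$ iterations used in the statistical guarantee of Lu and Zhou (2016).

### 3.2 The Lower Bound

**Proposition 3.3.** *Let $k=3$, $d=4$ and $N=3n+2$ with $n\ge2$. Let $B\ge2$ and $L,\tau\ge1$. There is an input $H$ with $\kappa(H)\le B^{60L^2}$ on which every Transformer with $L$ layers and norm at most $B$ satisfies*

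$$
\|TF_\theta(H)-P^{(\tau)}\|_2\ge\tfrac12\sqrt n-22B^{4L+2},
$$

*whatever its width and number of heads. On this input, all points and centroids have norm at most $10$, nearest centroids are unique, and no cluster is empty.*

**Remark 2.** Fix $\tau$, $M$ and $C$, and let $N\to\infty$. The permitted norm is $O(\log N)$, so this lower bound grows like $\sqrt N$ while the right side of (2) stays bounded. Hence (2) cannot hold with absolute constants for all inputs of the form (1), even if the weights depend on the input. At fixed depth, the thresholds for $\kappa$ in Theorem 3.1 and Proposition 3.3 are both powers of $B$.

### 3.3 The Proof Ideas

**The Expectation Step.** For each cluster $a$, one head sends the same approximate centroid $m_a$ to every token. Each token then makes a second copy of $(m_1,\dots,m_k)$ in which only the centroid of its own cluster is kept.

**The Maximization Step.** If token $i$ belongs to cluster $a$, its second copy is $(0,\dots,m_a,\dots,0)$. Token $j$, holding the point $x_j$, can form $(2x_j-m_1,\dots,2x_j-m_k)$ linearly. The inner product of these vectors is $\|x_j\|_2^2-\|x_j-m_a\|_2^2$. One head therefore retrieves the label of the nearest cluster, and the FC layer rounds it.

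An iteration takes $k+1$ layers. The remaining $2\tau(k+1)$ layers only scale up the input, which makes all attention sharp.

## 4. Discussions

**Limitations.** We treat the approximation theorems of He et al. and do not revisit their generalization bound or their analysis of pre-training. Like them, we work in exact arithmetic and without layer normalization. Our hidden states are large, and normalization would undo the rescaling.

**Future Works.** With depth $L$ and norm of order $B$, our bounds leave a gap between condition numbers $B^{2L/3}$ and $B^{60L^2}$. The correct exponent remains to be determined. Tail bounds for $\kappa(H)$ under spectral initialization would also make the probability statement in Remark 1 quantitative.

## A. Theoretical Background

For a composition $G$ of layers and $\beta>0$, let $G_\beta$ be the same composition with every score multiplied by $\beta$. We say that $G_\beta$ runs at *inverse temperature* $\beta$.

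**Lemma A.1 (Rescaling).** *For $\lambda>0$, we have $G(\lambda H)=\lambda\,G_{\lambda^2}(H)$.*

*Proof.* Scores are homogeneous of degree two in $H$. Values, residual connections and FC layers are positively homogeneous of degree one. The identity therefore holds for each layer, and it is preserved under composition. ∎

**Lemma A.2 (Concentration).** *Suppose every score in a nonempty set $S$ of tokens exceeds every score outside $S$ by at least $g$. At inverse temperature $\beta$, the total attention weight outside $S$ is at most $Ne^{-\beta g}$.*

*Proof.* Each weight outside $S$ is at most $e^{-\beta g}$ times a weight inside $S$, which is at most $1$. ∎

## B. Omitted Proofs

### B.1 Proof of Theorem 3.1

Put

$$
R=B^{2\tau(k+1)},\qquad\beta=R^4,\qquad\varepsilon=\frac1{kR^3},
$$

and let $\kappa(H)\le R$. Since $B\ge\max\{2,\log(4N)\}$ and $R\ge2^{2k+1}B\ge8kB$, we have

$$
\beta\ge\beta\varepsilon=R/k\ge\max\{16,\ 2\log(4N)\}. \tag{3}
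$$

We first build a block of $k+1$ layers that runs at inverse temperature $\beta$. Given tokens of the form (1) with labels $p_j=e_{z_j^{(\ell-1)}}$, where $\ell\in[\tau]$, it returns the same tokens with labels $p_j=e_{z_j^{(\ell)}}$.

Write $S_a=\{i:z_i^{(\ell-1)}=a\}$ and $x_j=X_j/R$. For nonempty $S_a$, write $c_a=\mu_a^{(\ell)}/R$. All $x_j$ and $c_a$ lie in the unit ball. Divide the trailing zeros of token $j$ into slots $m_{j1},\dots,m_{jk},u_{j1},\dots,u_{jk}\in\mathbb R^d$. Constant terms below are read from the entry $1$ of the token.

**1. The Expectation Step.** In layer $a\in[k]$, the head has score $p_{ia}\cdot1$ and value $x_i$, written to the slot $m_{ja}$. The score does not depend on $j$, so all tokens receive the same vector $m_a$. It is a convex combination of the $x_i$, so it lies in the unit ball.

If $S_a$ is nonempty, its members have equal weights. By Lemma A.2, the other tokens have total weight at most $Ne^{-\beta}$. Hence

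$$
\|m_a-c_a\|_2\le2Ne^{-\beta}\le1/\beta\le\varepsilon/16. \tag{4}
$$

Here we used (3) and $e^\beta=e^{\beta/2}e^{\beta/2}\ge4N\cdot\beta/2$.

The FC part of layer $a$ writes

$$
u_{ja}=\sigma\big(m_a+(2p_{ja}-1)\mathbf 1\big)-\sigma(p_{ja})\mathbf 1=p_{ja}\,m_a .
$$

The last equality holds because $p_{ja}\in\{0,1\}$ and the entries of $m_a$ lie in $[-1,1]$.

**2. The Maximization Step.** In layer $k+1$, define $Q$ and $K$, padded with zeros, by

$$
Qh_i=\Big(u_{i1},\dots,u_{ik},\ -\varepsilon\sum_aa\,p_{ia}\Big),\qquad Kh_j=\big(2x_j-m_{j1},\dots,2x_j-m_{jk},\ 1\big).
$$

For $i\in S_a$, the score is

$$
\langle m_a,2x_j-m_a\rangle-\varepsilon a=\|x_j\|_2^2-\big(\|x_j-m_a\|_2^2+\varepsilon a\big). \tag{5}
$$

Fix $j$ and put $a^*=z_j^{(\ell)}$, so that $S_{a^*}$ is nonempty. For every $a\ne a^*$ with $S_a$ nonempty,

$$
\big(\|x_j-c_a\|_2^2+\varepsilon a\big)-\big(\|x_j-c_{a^*}\|_2^2+\varepsilon a^*\big)\ge\varepsilon. \tag{6}
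$$

Indeed, if the two distances are equal, then $a>a^*$ by the tie rule. Otherwise the first squared distance exceeds the second by at least $R^{-3}=k\varepsilon$, while $|a-a^*|\le k-1$.

All vectors involved lie in the unit ball. By (4), replacing any $c_a$ with $m_a$ changes its squared distance to $x_j$ by at most $4\|m_a-c_a\|_2\le\varepsilon/4$. By (5) and (6), the scores in $S_{a^*}$ then exceed all others by at least $\varepsilon/2$. Lemma A.2 and (3) bound the total weight outside $S_{a^*}$ by $Ne^{-\beta\varepsilon/2}\le1/4$.

Give this head the value $4p_i$, added to $p_j$. Entry $a^*$ of $p_j$ is now at least $3$, and every other entry is at most $1+1=2$. The FC layer sets

$$
p_j\leftarrow\sigma(p_j-2\cdot\mathbf 1)-\sigma(p_j-3\cdot\mathbf 1)=e_{a^*}
$$

and resets all $m_{ja}$ and $u_{ja}$ to zero. It can overwrite an entry $t$ because adding $\sigma(-t)-\sigma(t)$ cancels the residual connection. This completes the block.

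The weights of the block depend on neither $\ell$ nor the data. Each matrix has $O(kd)$ rows and columns and entries in $[-4,4]$, so its norm is $O(kd)$. Let $G$ consist of $\tau$ copies of the block. By induction on $\ell$, the label rows of $G_\beta(H)$ equal $P^{(\tau)}$.

**3. The Rescaling Step.** Before $G$, place $2\tau(k+1)$ layers with zero attention matrices and

$$
W_1=\sqrt{B^2-1}\begin{bmatrix}I_D\\-I_D\end{bmatrix},\qquad W_2=W_1^\top .
$$

These matrices have norm at most $\sqrt2B$. Each such layer multiplies its input by $B^2$, so together they map $H$ to $R^2H$. By Lemma A.1,

$$
G(R^2H)=R^2\,G_\beta(H).
$$

Let $\tilde W_0$ select the label rows and divide them by $R^2$, and let $\tilde W_1=I_N$. The resulting Transformer uses the ordinary Softmax and outputs $P^{(\tau)}$. It has $3\tau(k+1)$ layers and norm $O(B+kd)$. ∎

### B.2 Proof of Corollary 3.2

Apply Theorem 3.1 with $B=C^d(\log N+M)\ge2+\log N$, and add $M-1$ zero heads to each layer. The norm is $O(B)$ because $kd<d^2\lesssim2^d$. In cases 1 and 2, the condition $\kappa(H)\le B^{2\tau(k+1)}$ follows from $B\ge C^d$ and $B\ge M$, respectively.

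In case 3, the squared distance from a data point to the mean of $r$ data points is an integer multiple of $4^{-b}r^{-2}$. A nonzero excess is therefore at least $4^{-b}N^{-4}$. Also $\|X_j\|_2\le2^b\sqrt d\le4^bN^4$. Since $d\ge3$ and $e^4<2^6$,

$$
\kappa(H)\le4^bN^4\le2^{2\tau kd}e^{4\tau}\le2^{2\tau(k+1)d}\le B^{2\tau(k+1)} .
$$

For the last assertion, append $4\tau$ layers with zero weights and use $\log N+M\le2M\log N$, which holds because $N\ge3$. ∎

### B.3 Proof of Proposition 3.3

We construct an input whose label matrix is far from rank two, while every permitted output is close to rank two.

**1. The Input.** Let $t=B^{-30L^2}$, and work in the first two coordinates of $\mathbb R^4$. Take $X_1=(-1,0)$, $X_2=(1,0)$, and $n$ copies of each of

$$
(-t,1),\qquad(t,1),\qquad(0,10).
$$

The initial centroids are the data points $X_1$, $X_2$ and $(t,1)$, so $z^{(0)}=(1,2,3,\dots,3)$. Call this input $H_t$, and let $H_0$ be the matrix obtained from it by setting $t=0$.

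The first iteration has centroids $(-1,0)$, $(1,0)$ and $(0,4)$. It moves the copies of $(-t,1)$ to cluster 1 and those of $(t,1)$ to cluster 2. Every later iteration has centroids $(-s,y)$, $(s,y)$ and $(0,10)$, where

$$
s=\frac{1+nt}{n+1}\in[t,1],\qquad y=\frac n{n+1},
$$

and changes no label.

Nearest centroids are unique throughout. The smallest nonzero excess is $4t$ in the first iteration and $4st\ge4t^2$ afterwards. Thus $\kappa(H_t)\le t^{-2}=B^{60L^2}$. The rows of $P^{(\tau)}$ are orthogonal, with squared norms $n+1$, $n+1$ and $n$. Hence $P^{(\tau)}$ is at distance at least $\sqrt n$, in operator norm, from every matrix of rank at most two.

**2. The Network.** Let $TF_\theta=\tilde W_0G(\cdot)\tilde W_1$ have $L$ layers and norm at most $B$. The tokens of $H_t$ and $H_0$ have norm at most $11$. Each layer multiplies the largest token norm by at most $(1+B)(1+B^2)\le B^4$. All intermediate tokens therefore have norm at most $\rho=11B^{4L}$.

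Beyond the first four, the tokens of $H_0$ take only two values, and each layer maps equal tokens to equal tokens. Zeroing the first four columns of $G(H_0)$ shows that it is within $2\rho$ of a matrix of rank at most two.

Now compare the runs on $H_t$ and $H_0$. If corresponding tokens differ by at most $\delta$ before a layer, the scores differ by at most $2B^2\rho\delta$. The Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, since its derivative in direction $v$, at output $w$, has entries $w_i(v_i-\langle w,v\rangle)$. After the layer, corresponding tokens therefore differ by at most

$$
(1+B^2)(1+B+4B^3\rho^2)\,\delta\le12B^5\rho^2\delta\le B^{24L}\delta .
$$

Initially $\delta\le2t$. Since $N\le4n$,

$$
\|G(H_t)-G(H_0)\|_2\le2t\sqrt N\,B^{24L^2}\le4\sqrt n\,B^{-6}.
$$

Multiplication by $\tilde W_0$ and $\tilde W_1$ does not increase rank and expands distances by at most $B^2$. So $TF_\theta(H_t)$ is within

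$$
B^2\big(2\rho+4\sqrt n\,B^{-6}\big)\le22B^{4L+2}+\tfrac12\sqrt n
$$

of a matrix of rank at most two. The triangle inequality gives the claim. ∎
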